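# A Convexity Proof of the Small-Signal $\mathcal L_2$-gain Bound for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong, Lavaei, and Bridgeman bound the small-signal $\mathcal L_2$-gain of a nonlinear system by imposing linear matrix inequalities (LMIs) at the vertices of a triangulation. Their result rests on an LMI error bound for a simplex, proved by assembling and estimating a matrix of Taylor remainders. This paper proves the error bound by one application of Jensen's inequality to a scalar function, and deduces the gain theorem by substitution. The hypotheses and constants are unchanged. The same argument covers the simplexes at the origin, which previously needed a second expansion, and it also admits smaller constants.

## I. INTRODUCTION

An $\mathcal L_2$-gain bound limits the output energy that a system can produce from a given input energy. For a nonlinear system, such a bound is usually certified by a storage function satisfying a Hamilton-Jacobi inequality (HJI) [1]. The HJI must hold at infinitely many states, so a computation has to replace it with finitely many conditions.

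Lavaei and Bridgeman [2] did this with continuous piecewise affine (CPA) storage functions, adapting a construction of Lyapunov functions [3]. Strong, Lavaei, and Bridgeman [4] then made the search convex. Their central result is an LMI error bound on a simplex [4, Theorem 2], with the resulting gain theorem [4, Theorem 4].

Their proof expands every matrix entry for every vertex, cancels the low-order terms, and estimates the remainder matrix with a lemma from [3]. It yields constants that are positive at all vertices, whereas the gain theorem also needs constants that vanish at the origin. The later treatment in [5, Theorem 10] keeps the Taylor argument and handles the origin by a second expansion.

This paper reproves both theorems. It first fixes a test vector, and then adds a quadratic that makes the resulting scalar function convex. No remainders arise. The center of the quadratic is arbitrary, so one argument gives both families of constants.

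The ingredients are classical. Convexifying by a quadratic underlies the $\alpha$BB method [6], and related devices reduce parameter-dependent LMIs to finitely many tests [7], [8]. Sharp scalar interpolation bounds on a simplex are due to Waldron [9], and a version with a free center appears in [10, Theorem 3.1]. The contribution here is the short proof obtained by letting the added quadratic depend on the test vector. None of the cited results is assumed.

## II. PRELIMINARIES

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. If $\psi$ is a scalar, vector, or matrix function of class $\mathcal C^2$ on a compact set $S$, then $[\psi]_S$ denotes the largest absolute value on $S$ of any second-order partial derivative of any entry of $\psi$. Note that $[\cdot]_S$ is a seminorm. Blocks determined by symmetry are written $*$.

### A. CPA Functions

An *$n$-simplex* $\sigma=\mathrm{co}\{x_j\}_{j=0}^n$ is the convex hull of $n+1$ affinely independent points of $\mathbb R^n$. A *triangulation* of $\Omega$ is a finite family of $n$-simplexes $\sigma_i=\mathrm{co}\{x_{i,j}\}_{j=0}^n$ with union $\Omega$, any two of which are disjoint or meet in a common face. As in [4], $x_{i,0}=0$ whenever $0\in\sigma_i$.

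A *CPA function* is a continuous $V:\Omega\to\mathbb R$ that agrees on each $\sigma_i$ with an affine function $V_i$. It is determined by its vertex values, and it is nonnegative if they are.

### B. $\mathcal L_2$ Stability Analysis

Consider the system

$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$. As in [4], inputs satisfy $\|u(t)\|_\infty\le r_u$, where $r_u>0$ is assumed to keep the state in $\Omega$. The *small-signal $\mathcal L_2$-gain* is the infimum of those $\gamma\ge0$ for which

$$\|y\|_{\mathcal L_2[0,\tau]}\le\gamma\|u\|_{\mathcal L_2[0,\tau]}+b$$

for all such inputs and all $\tau\ge0$, with $b$ depending only on $x(0)$.

For a CPA function $V$ and $\alpha=\gamma^2>0$, the HJI is

$$N_i(x):=\begin{bmatrix}\nabla V_i^\top f(x)&*&*\\ g(x)^\top\nabla V_i&-2\alpha I&*\\ h(x)&0&-2I\end{bmatrix}\preceq0\quad\text{for all } i \text{ and } x\in\sigma_i.\tag{2}$$

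The passage from (2) to a gain bound is standard, and [4] takes it from [1], [11]. A proof is included for completeness.

**Lemma 1.** If a CPA function $V\ge0$ satisfies (2), then the gain of (1) is at most $\sqrt\alpha$.

*Proof.* Along a trajectory in $\Omega$, put $W(t)=V(x(t))$ and $W_i(t)=V_i(x(t))$. The interval $W([s,t])$ is covered by the intervals $W_i([s,t])$. Hence $|W(t)-W(s)|\le\sum_i\int_s^t|\dot W_i|$, and $W$ is absolutely continuous.

For almost every $t$, both $W$ and $x$ are differentiable and (1) holds. For such a $t$, some $\sigma_i$ contains $x(t_k)$ along a sequence $t_k\downarrow t$, and so also contains $x(t)$. Thus $\dot W(t)=\nabla V_i^\top\dot x(t)$. Testing (2) with the vector $(1,u/2,y/2)$ gives $2\dot W\le\alpha\|u\|^2-\|y\|^2$. Integrating and using $V\ge0$ gives the claim, with $b=\sqrt{2V(x(0))}$. ∎

## III. MAIN RESULTS

The error bound is proved first, in a form that applies directly to (2). The gain theorem follows from it.

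### A. LMI Error Bounds

**Theorem 1.** Let $\sigma=\mathrm{co}\{x_j\}_{j=0}^n$ be an $n$-simplex, and let

$$M(x)=\begin{bmatrix}\phi(x)&\zeta(x)^\top\\ \zeta(x)&-D\end{bmatrix},$$

where $\phi:\sigma\to\mathbb R$ and $\zeta:\sigma\to\mathbb R^m$ are $\mathcal C^2$, and $D$ is constant and symmetric. Let $\beta\ge[\phi]_\sigma$ and $\mu_k\ge[\zeta_k]_\sigma$ for each entry $\zeta_k$. Suppose that, for some $z\in\mathbb R^n$,

$$c_j\ge n\|x_j-z\|^2,\qquad j=0,\dots,n.\tag{3}$$

Then every convex combination $x=\sum_j\lambda_jx_j$ satisfies

$$M(x)-\sum_{j=0}^n\lambda_jM(x_j)\preceq\sum_{j=0}^n\lambda_jE_j,\qquad E_j:=\frac12\begin{bmatrix}\beta c_j+\sum_k\mu_k^2c_j^2&0\\0&I\end{bmatrix}.\tag{4}$$

In particular, if $M(x_j)+E_j\preceq0$ for every $j$, then $M\preceq0$ on $\sigma$.

Theorem 2 of [4] is the case $D=I$ and $c_j=n\max_\nu\|x_j-x_\nu\|^2$, for which (3) holds with $z=x_0$.

*Proof.* Fix $w=(s,v)\in\mathbb R\times\mathbb R^m$ and set

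$$q(\xi)=w^\top M(\xi)w=s^2\phi(\xi)+2s\,v^\top\zeta(\xi)-v^\top Dv.$$

Then $[q]_\sigma\le K:=\beta s^2+2\sum_k\mu_k|sv_k|$, so for every $d\in\mathbb R^n$,

$$d^\top\nabla^2q\,d\ge-K\|d\|_1^2\ge-nK\|d\|^2.$$

Hence $Q(\xi)=q(\xi)+\frac{nK}{2}\|\xi-z\|^2$ is convex on $\sigma$. By Jensen's inequality and (3),

$$q(x)\le Q(x)\le\sum_j\lambda_jQ(x_j)\le\sum_j\lambda_j\Big(q(x_j)+\tfrac12Kc_j\Big).$$

Finally, $2\mu_kc_j|sv_k|\le\mu_k^2c_j^2s^2+v_k^2$ gives $\frac12Kc_j\le w^\top E_jw$. Since $w$ was arbitrary, (4) follows. ∎

### B. $\mathcal L_2$-gain Analysis

The next statement is [4, Theorem 4], with $\ell_i$ denoting the gradient bound written $1_n^\top l_i$ there.

**Theorem 2.** Let $\{\sigma_i\}$ triangulate $\Omega$, and let $f,g,h$ in (1) vanish at $0$ and be $\mathcal C^2$ on each simplex. Choose

$$\beta_i\ge[f]_{\sigma_i},\qquad\mu_{i,k}\ge[g_k]_{\sigma_i},\qquad\rho_{i,a}\ge[h_a]_{\sigma_i},$$

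where $g_k$ are the columns of $g$ and $h_a$ are the entries of $h$. Collect these bounds in vectors $\mu_i\in\mathbb R^m$ and $\rho_i\in\mathbb R^p$. With $r_{i,j}=\|x_{i,j}-x_{i,0}\|$, define

$$c_{i,j}=\begin{cases}n\,r_{i,j}\,(\max_\nu r_{i,\nu}+r_{i,j}),&0\in\sigma_i,\\ n\max_\nu\|x_{i,j}-x_{i,\nu}\|^2,&0\notin\sigma_i,\end{cases}\tag{5}$$

and

$$M_{i,j}=\begin{bmatrix}\nabla V_i^\top f(x_{i,j})+\frac12\big(\beta_i\ell_ic_{i,j}+\|\rho_i\|^2c_{i,j}^2\big)&*&*&*\\ g(x_{i,j})^\top\nabla V_i&(\frac12-2\alpha)I&*&*\\ h(x_{i,j})&0&-\frac32I&*\\ \ell_ic_{i,j}\mu_i&0&0&-2I\end{bmatrix}.\tag{6}$$

Consider minimizing $\alpha$ over $\alpha>0$, numbers $\ell_i$, and CPA functions $V$, subject to

$$V(x_{i,j})\ge0,\qquad\|\nabla V_i\|_1\le\ell_i,\qquad M_{i,j}\preceq0\ \text{ whenever }x_{i,j}\ne0.\tag{7}$$

Every feasible point satisfies the HJI (2). If the problem is feasible with optimal value $\alpha^*$, then the small-signal $\mathcal L_2$-gain of (1) in $\Omega$ is at most $\sqrt{\alpha^*}$.

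*Proof.* Fix a feasible point and a simplex $\sigma_i$. The matrix $N_i$ has the form in Theorem 1, with

$$\phi=\nabla V_i^\top f,\qquad\zeta=(g^\top\nabla V_i,\ h),\qquad D=\mathrm{diag}(2\alpha I,2I).$$

Since $\|\nabla V_i\|_1\le\ell_i$, the required derivative bounds may be taken as $\ell_i\beta_i$ for $\phi$ and $(\ell_i\mu_i,\rho_i)$ for the entries of $\zeta$. Both cases of (5) give $c_{i,j}\ge nr_{i,j}^2$, which is (3) with $z=x_{i,0}$. The error matrices are therefore

$$E_{i,j}=\tfrac12\,\mathrm{diag}\big(\ell_i\beta_ic_{i,j}+(\ell_i^2\|\mu_i\|^2+\|\rho_i\|^2)c_{i,j}^2,\ I,\ I\big).$$

The sum $N_i(x_{i,j})+E_{i,j}$ is exactly the Schur complement of the last block $-2I$ in (6). It is thus negative semidefinite when $x_{i,j}\ne0$. At the vertex $0$, it equals $\mathrm{diag}(0,(\frac12-2\alpha)I,-\frac32I)$. This too is negative semidefinite, because its last two blocks are diagonal blocks of $M_{i,1}\preceq0$.

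Theorem 1 now gives (2), and Lemma 1 bounds the gain by $\sqrt\alpha$. Taking the infimum over feasible points finishes the proof. ∎

Note that (5) may be replaced by any constants that satisfy (3) on each simplex and vanish at the vertex $0$.

### C. Input Matrices That Do Not Vanish at the Origin

The proof of the main result is complete, and nothing above depends on this subsection. An extension, [4, Theorem 5], treats the input matrix $B+g(x)$. It uses $V=x^\top Px$ on the ball $S=\{\|x\|\le\epsilon\}$ and a CPA function outside it. The pointwise HJI on each piece also follows from convexity.

Outside the ball, the proof of (2) applies unchanged, provided $B+g$ replaces $g$ in (2) and (6). On the ball, let $f,g,h$ be $\mathcal C^2$ and vanish at $0$, with Jacobians $J_f,J_{g_k},J_h$ there. For $P=P^\top$, take $l_p\ge\|P\|$, $\beta_\epsilon\ge[f]_S$, $\mu_\epsilon\ge[g]_S$, and $\rho_\epsilon\ge[h]_S$, and set

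$$\kappa_0=l_pn^{3/2}\beta_\epsilon\epsilon,\quad\kappa_1=l_p\epsilon\sum_k\|J_{g_k}\|,\quad\kappa_2=l_pn^{3/2}\sqrt m\,\mu_\epsilon\epsilon^2,\quad\kappa_3=n\sqrt p\,\rho_\epsilon\epsilon.$$

After a Schur complement of its last two blocks, the ball constraint of [4] reads

$$\begin{bmatrix}PJ_f+J_f^\top P+(\kappa_0+\kappa_1^2+\frac12\kappa_2^2+\frac12\kappa_3^2)I&PB&J_h^\top\\ *&\frac{3-\alpha}2I&0\\ *&*&-\frac32I\end{bmatrix}\preceq0.\tag{8}$$

**Proposition 1.** If (8) holds, then the matrix inequality in (2) holds on $S$ with gradient $2Px$ and input matrix $B+g$.

*Proof.* Fix $x\in S$, $u\in\mathbb R^m$, and $v\in\mathbb R^p$. Put $q(\xi)=2x^\top P(f(\xi)+g(\xi)u)+2v^\top h(\xi)$. Then $q(0)=0$ and

$$[q]_S\le K:=2\sqrt n\,l_p\|x\|\big(\beta_\epsilon+\sqrt m\,\mu_\epsilon\|u\|\big)+2\sqrt p\,\rho_\epsilon\|v\|.$$

As before, $\frac{nK}2\|\xi\|^2-q(\xi)$ is convex, so it lies above its tangent plane at $0$. Evaluating at $\xi=x$ and using $\|x\|\le\epsilon$ gives

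$$q(x)\le2x^\top PJ_fx+2v^\top J_hx+\kappa_0\|x\|^2+(2\kappa_1+\kappa_2)\|x\|\|u\|+\kappa_3\|x\|\|v\|.$$

The last two terms total at most $(\kappa_1^2+\frac12\kappa_2^2+\frac12\kappa_3^2)\|x\|^2+\frac32\|u\|^2+\frac12\|v\|^2$. Testing (8) with $(x,u,v)$ therefore yields

$$q(x)+2x^\top PBu-\tfrac\alpha2\|u\|^2-2\|v\|^2\le0.$$

The left side is the quadratic form of the HJI matrix at $(1,u/2,v)$, and multiples of such vectors are dense. ∎

The gain conclusion of [4, Theorem 5] is not claimed here. As printed, that theorem omits $B$ from (6), and its conclusion then fails. Take

$$\dot x=-x+u,\qquad y=6\max(|x|-1,0)^3,$$

with $\Omega=[-3,3]$, $r_u=2$, $\epsilon=1$, and outer simplexes $\pm[1,3]$. Here $B=1$ and $g=0$, and every $\kappa$, $\beta_i$, and $\mu_i$ may be taken to be zero. The constraints hold with $P=l_p=1$, $\alpha=4$, and $V=a|x|$ outside the ball for large $a$. Yet $u\equiv2$ gives $y\to6$, so the gain is at least $3>\sqrt\alpha$. Once $B$ is restored, integrating the HJI still requires control of the jumps of $V$ across the sphere, on which [4] places no condition.

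## IV. NUMERICAL EXAMPLE

Consider the triangle with vertices $(0,0)$, $(\delta,0)$, $(\delta,\delta)$, and a translate of it that avoids the origin. The table compares the values of $(c_0,c_1,c_2)/\delta^2$ given by (5) with those allowed by (3).

| Position | Constants (5) | Constants (3) | Center $z$ |
|---|---|---|---|
| At the origin | $(0,\ 2+2\sqrt2,\ 8)$ | $(0,2,4)$ | origin |
| Away from the origin | $(4,2,4)$ | $(1,1,1)$ | midpoint of the hypotenuse |

The common value $\delta^2$ in the second row cannot be lowered. Take $\zeta=0$, $\mu_k=0$, and $\phi(x)=-\frac\beta2\big((1,1)(x-z)\big)^2$ with $\beta>0$. At $x=z$, the upper left entries of both sides of (4) equal $\beta\delta^2/2$.

## V. DISCUSSION

The LMI error bound and the CPA gain theorem of [4] both follow from the convexity of one scalar function. This replaces the entrywise Taylor expansions, the remainder matrix, the auxiliary bounds from [3], and the second expansion at the origin. Two algebraic steps are shared with [4], because they produce the stated forms of $E_j$ and $M_{i,j}$: the inequality $2ab\le a^2+b^2$ and a Schur complement. The free center gives smaller error terms without adding optimization variables. Their effect on computed gain bounds has not been tested here.

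## REFERENCES

[1] A. J. van der Schaft, "$L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[2] R. Lavaei and L. J. Bridgeman, "Iterative, small-signal $\mathcal L_2$ stability analysis of nonlinear constrained systems," arXiv:2309.00517, 2023.

[3] P. Giesl and S. Hafstein, "Construction of Lyapunov functions for nonlinear planar systems by linear programming," *J. Math. Anal. Appl.*, vol. 388, 2012.

[4] A. K. Strong, R. Lavaei, and L. J. Bridgeman, "Improved small-signal $\mathcal L_2$-gain analysis for nonlinear systems," arXiv:2309.08034, 2023.

[5] A. K. Strong and L. J. Bridgeman, "Local dissipativity analysis of nonlinear systems," arXiv:2511.20838, 2025.

[6] I. P. Androulakis, C. D. Maranas, and C. A. Floudas, "$\alpha$BB: A global optimization method for general constrained nonconvex problems," *J. Global Optim.*, vol. 7, 1995.

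[7] P. Gahinet, P. Apkarian, and M. Chilali, "Affine parameter-dependent Lyapunov functions and real parametric uncertainty," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[8] Y. Oishi and T. Alamo, "Robust semidefinite programming problems with general nonlinear parameter dependence: Approaches using the DC-representations," Tech. Rep. NANZAN-TR-2010-05, 2011.

[9] S. Waldron, "The error in linear interpolation at the vertices of a simplex," *SIAM J. Numer. Anal.*, vol. 35, 1998.

[10] L. Cao, Z. Wen, and Y. Yuan, "Some sharp error bounds for multivariate linear interpolation and extrapolation," arXiv:2209.12606, 2022.

[11] M. R. James, "A partial differential inequality for dissipative nonlinear systems," *Syst. Control Lett.*, vol. 21, 1993.
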